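# A short proof of the oracle inequality for (auto-)regression with dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baraud, Comte and Viennet proved a non asymptotic risk bound for penalized least-squares estimators in regression with dependent design and sub-Gaussian errors. We give a short, self-contained proof of it. The stochastic term is controlled by integrating a consequence of Pythagoras' identity with respect to the Lebesgue measure of the model. No chaining, net, determinant or deviation inequality is needed. The argument lowers the constant in the penalty from 304 to 16 and also bounds an exponential moment of the loss.

**Mathematics Subject Classification.** 62G08, 62J02.

**Keywords and phrases.** Model selection, least-squares estimator, autoregression, method of mixtures.

## 1. Introduction

Let $(Y_i,\vec X_i)$, $1\le i\le n$, be observations satisfying

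$$Y_i=f(\vec X_i)+\varepsilon_i, \tag{1.1}$$

where $f$ is unknown and the errors are sub-Gaussian. The design point $\vec X_i\in\mathbb R^k$ may depend on the past, as it does in an autoregression. Given finitely many linear spaces of functions, one fits $f$ by least squares on each of them and chooses among the fits with a penalized criterion. The main theorem of Baraud, Comte and Viennet [2, Th. 3.1] concerns the event where the empirical norm and its deterministic counterpart are comparable. It says that, on this event, the chosen estimator achieves the best trade-off between bias and penalty, up to a constant. Our purpose is to prove this theorem as simply as possible.

The general scheme goes back to Barron, Birgé and Massart [3]; see also [4]. It reduces the problem to bounding the projection of the noise on the sum of two models. Here this projection is not of chi-square type, because the subspace of $\mathbb R^n$ on which one projects depends on the noise.

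Two approaches to this difficulty are available. The first is discretization. In [2], a deviation inequality for martingales is chained along a sequence of nets, a technique later carried over to diffusions [6]. Since the process is linear, a single net would do, as in the fixed design proofs of Rigollet [11]. One then still needs a bound on the size of the net, an approximation step and a union bound over its points.

The second approach, which is the closest to ours, is the method of mixtures of Robbins and Siegmund [13], developed in de la Peña, Lai and Shao [7]. By averaging an exponential supermartingale under a Gaussian prior, Abbasi-Yadkori, Pál and Szepesvári [1] bound a regularized version of the projection in terms of a random determinant; see Ziemann *et al.* [16] for applications to autoregression. The theorem can be reached this way by computing the mixture, bounding the determinant and removing the regularization. Ziemann [15] replaces the computation of the mixture by that of a Kullback–Leibler divergence, starting from the matrix form of identity (4.1) below. Hsu, Kakade and Zhang [8] use a related Gaussian average for deterministic quadratic forms.

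Our proof is a stripped-down form of the method of mixtures. The squared norm of the projected noise is the maximum of $2\langle\varepsilon,t\rangle_n-\|t\|_n^2$, an offset process in the sense of Liang, Rakhlin and Sridharan [10]. We integrate its exponential with respect to Lebesgue measure. Flat mixtures go back to Robbins [12] and Lai [9], and in general they have infinite expectation (see Wang and Ramdas [14]). The point here is that the supermartingale uses only half of the term $\|t\|_n^2$. On the event considered, the other half provides a deterministic integrable weight. Translation invariance then removes the random maximizer, and a dilation produces the dimension. There is no prior to choose, no regularization to remove, no matrix to handle and no integral to evaluate.

Section 2 fixes the notation. Section 3 states the theorem and explains how one assumption of [2] has to be read. Sections 4 and 5 contain the whole proof, which relies on none of the results quoted above.

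## 2. The estimation procedure

Let $\mu_i$ be the law of $\vec X_i$ and $\mu=n^{-1}\sum_{i=1}^n\mu_i$. The function to be estimated is $f_A=f\mathbf 1_A$, where $A\subset\mathbb R^k$ is a given compact set. We write $\|\cdot\|$ for the norm of $\mathbb L_2(A,\mu)$. For $u,v\in\mathbb R^n$ we put

$$\langle u,v\rangle_n=\frac1n\sum_{i=1}^nu_iv_i,\qquad \|u\|_n^2=\langle u,u\rangle_n .$$

In these expressions a function $t$ stands for the vector $(t(\vec X_i))_{i\le n}$. Thus $\mathbb E\|t\|_n^2=\|t\|^2$ for every deterministic $t$ supported by $A$.

The models $S_m$, indexed by a finite set $\mathcal M_n$, are linear subspaces of $\mathbb L_2(A,\mu)$ whose elements vanish outside $A$. The dimension $D_m$ of $S_m$ is finite, and $f_m$ is the orthogonal projection of $f_A$ on $S_m$. We fix versions of the elements of a basis of $\sum_mS_m$ and extend this choice by linearity. Since $\mu_i\le n\mu$, another choice changes the values $t(\vec X_i)$ on a single null event only.

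Set $\gamma_n(t)=\|Y-t\|_n^2$ and let $\hat f_m$ minimize $\gamma_n$ on $S_m$. Given a penalty $\mathrm{pen}:\mathcal M_n\to\mathbb R_+$, let $\hat m$ minimize $\gamma_n(\hat f_m)+\mathrm{pen}(m)$, all ties being broken measurably. The penalized least-squares estimator is $\tilde f=\hat f_{\hat m}$. By construction,

$$\gamma_n(\tilde f)+\mathrm{pen}(\hat m)\le\gamma_n(f_m)+\mathrm{pen}(m)\qquad\text{for all }m\in\mathcal M_n. \tag{2.1}$$

## 3. Main theorem

Let $\mathcal G_i=\sigma(\vec X_1,\dots,\vec X_i,\varepsilon_1,\dots,\varepsilon_{i-1})$. We make one assumption.

**(H)** There is $s>0$ such that, for all $i\le n$ and $u\in\mathbb R$,
$$\mathbb E\left[e^{u\varepsilon_i}\mid\mathcal G_i\right]\le e^{u^2s^2/2}\quad\text{a.s.}$$

As in [2], the two norms are compared on the event

$$\Omega_n=\Big\{\tfrac12\|t\|^2\le\|t\|_n^2\le\tfrac32\|t\|^2\ \text{ for all }t\in\bigcup_{m,m'\in\mathcal M_n}(S_m+S_{m'})\Big\}.$$

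**Theorem 3.1.** *In Model (1.1), suppose that $f_A\in\mathbb L_2(A,\mu)$ and that* **(H)** *holds. Let $(L_m)_{m\in\mathcal M_n}$ be nonnegative weights and $\Sigma_n=\sum_{m\in\mathcal M_n}e^{-L_mD_m}$. If*

$$\mathrm{pen}(m)\ge16\,s^2\,\frac{D_m}{n}(1+L_m)\qquad\text{for all }m\in\mathcal M_n, \tag{3.1}$$

*then*

$$\mathbb E\left[\|f_A-\tilde f\|_n^2\mathbf 1_{\Omega_n}\right]\le\inf_{m\in\mathcal M_n}\left[3\|f_A-f_m\|^2+4\,\mathrm{pen}(m)\right]+12\,\frac{s^2\Sigma_n}{n}. \tag{3.2}$$

**Comments**

- This is Theorem 3.1 of [2] with $\vartheta=16$, $C=4$ and $C'=12$. The proof given there yields $304$, $4$ and $972.8$. The corollary and the minimax results that [2] derives from the theorem follow as before. Claim 2 below gives an exponential moment bound in addition.

- Assumption **(H)** holds when the errors are i.i.d., $\mathbb E e^{u\varepsilon_1}\le e^{u^2s^2/2}$ for all $u$, and each $\varepsilon_i$ is independent of $\mathcal G_i$. These are the conditions used in [2], in the proof of Lemma 7.1. The assumption printed in [2] asks only that $\varepsilon_i$ be independent of $\sigma(\vec X_1,\dots,\vec X_i)$. The two readings agree in both settings studied there, namely autoregression (where this $\sigma$-field equals $\mathcal G_i$) and a design independent of the errors.

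- In general the past errors must be included in the $\sigma$-field, or the statement is false. Let $\eta,\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs and $\vec X_i=\eta\varepsilon_i$. Then each $\varepsilon_i$ is independent of the whole design. Take $f=0$, $A=[-1,1]$ and the single model spanned by $x\mathbf 1_A(x)$, with weight $0$ and penalty $\vartheta/n$. The event $\Omega_n$ is certain and $\tilde f(x)=\eta x$ on $A$. The risk is therefore $1$, whereas the bound would be $(C\vartheta+C')/n$.

- If $\frac12$ and $\frac32$ are replaced in $\Omega_n$ by $1-\rho$ and $1+\rho$, with $0<\rho<1$, the same proof gives (3.2) once $1+L_m$ is replaced in (3.1) by $\frac12\ln\frac{2(1+\rho)}{1-\rho}+L_m$. The proof also covers a random penalty satisfying (3.1), with $\mathbb E[\mathrm{pen}(m)]$ in (3.2).

- Some restriction on the design, such as $\Omega_n$, is needed. Chen *et al.* [5] show that, for general predictable designs, the projected noise admits no nontrivial bound in dimension two or more.

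## 4. Proof of Theorem 3.1

Throughout, $\lambda=n/(4s^2)$. For a linear subspace $S$ of $\sum_mS_m$, let $\hat\varepsilon_S\in S$ minimize $\|\varepsilon-t\|_n$ over $t\in S$, and set $\chi^2(S)=\|\hat\varepsilon_S\|_n^2$. Since $\langle\varepsilon,t\rangle_n=\langle\hat\varepsilon_S,t\rangle_n$ on $S$, we have Pythagoras' identity in the form

$$2\langle\varepsilon,t\rangle_n-\|t\|_n^2=\chi^2(S)-\|t-\hat\varepsilon_S\|_n^2\qquad\text{for all }t\in S. \tag{4.1}$$

In particular $\chi^2(S)$ is the maximum of the left-hand side. It is measurable because that side is continuous in $t$.

Fix $m\in\mathcal M_n$ and write $R=\|f_A-\tilde f\|_n^2$ and $B=\|f_A-f_m\|_n^2$. The first step is the usual deterministic one.

**Claim 1.** $\quad R\le3B+8\chi^2(S_m+S_{\hat m})+2\,\mathrm{pen}(m)-2\,\mathrm{pen}(\hat m)$.

*Proof.* For $t$ supported by $A$,
$$\gamma_n(t)=\|f_A-t\|_n^2-2\langle\varepsilon,t\rangle_n+\|Y\|_n^2-\|f_A\|_n^2 .$$
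With $g=\tilde f-f_m\in S_m+S_{\hat m}$, inequality (2.1) therefore reads
$$R\le B+2\langle\varepsilon,g\rangle_n+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$
Identity (4.1) at $t=g/4$ and the bound $\|g\|_n^2\le2R+2B$ give
$$2\langle\varepsilon,g\rangle_n\le\tfrac14\|g\|_n^2+4\chi^2(S_m+S_{\hat m})\le\tfrac12(R+B)+4\chi^2(S_m+S_{\hat m}).$$
The claim follows from the last two displays. □

All the probabilistic work is in the next statement, proved in Section 5.

**Proposition 4.1.** *Assume* **(H)**. *Let $S$ be a deterministic subspace of $\sum_mS_m$ of dimension $D$, and let $0<a\le b$. If $\Omega$ is an event on which $a\|t\|^2\le\|t\|_n^2\le b\|t\|^2$ for all $t\in S$, then*
$$\mathbb E\left[e^{\lambda\chi^2(S)}\mathbf 1_\Omega\right]\le(2b/a)^{D/2}.$$

**Claim 2.** The variable $W=\frac\lambda8\big(R-3B-4\,\mathrm{pen}(m)\big)$ satisfies $\mathbb E\left[e^W\mathbf 1_{\Omega_n}\right]\le\Sigma_n$.

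*Proof.* Condition (3.1) says that $\frac\lambda4\mathrm{pen}(m')\ge D_{m'}(1+L_{m'})$ for all $m'$. Hence, by Claim 1,
$$W\le\lambda\chi^2(S_m+S_{\hat m})-D_m-D_{\hat m}-L_{\hat m}D_{\hat m}.$$
Summing over the possible values of $\hat m$, we get
$$\mathbb E\left[e^W\mathbf 1_{\Omega_n}\right]\le\sum_{m'\in\mathcal M_n}e^{-L_{m'}D_{m'}}\,e^{-D_m-D_{m'}}\,\mathbb E\left[e^{\lambda\chi^2(S_m+S_{m'})}\mathbf 1_{\Omega_n}\right].$$
By Proposition 4.1 with $a=\frac12$ and $b=\frac32$, the last expectation is at most $6^{(D_m+D_{m'})/2}$. This proves the claim, since $\sqrt6<e$. □

Finally, $W\le e^{W-1}$ and $8/\lambda=32s^2/n$, so that
$$R\,\mathbf 1_{\Omega_n}\le3B+4\,\mathrm{pen}(m)+\frac{32\,s^2}{e\,n}\,e^W\mathbf 1_{\Omega_n}.$$
Take expectations, using Claim 2, $\mathbb EB=\|f_A-f_m\|^2$ and $32/e<12$. As $m$ is arbitrary, (3.2) follows. □

## 5. Proof of Proposition 4.1

### 5.1. A classical lemma

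Assumption **(H)** enters only through the standard exponential supermartingale, which is also the starting point of [1] and [2].

**Lemma 5.1.** *Under* **(H)**, *for every deterministic measurable function $t$, the variable*
$$M(t)=\exp\left(2\lambda\langle\varepsilon,t\rangle_n-\tfrac\lambda2\|t\|_n^2\right)$$
*satisfies $\mathbb E[M(t)]\le1$.*

*Proof.* With $u_i=t(\vec X_i)/(2s^2)$, we have $M(t)=\prod_{i=1}^n\exp(u_i\varepsilon_i-u_i^2s^2/2)$. The variable $u_i$ and the first $i-1$ factors are $\mathcal G_i$-measurable. Moreover **(H)** extends from constant to $\mathcal G_i$-measurable $u$, by approximation with simple variables and Fatou's lemma. So the $i$-th factor has conditional expectation at most $1$ given $\mathcal G_i$. It remains to condition successively on $\mathcal G_n,\dots,\mathcal G_1$. □

### 5.2. Proof of Proposition 4.1

The case $D=0$ is trivial. Otherwise, let $\mathrm dt$ be the Lebesgue measure of the Euclidean space $(S,\|\cdot\|)$ and set $I(c)=\int_Se^{-c\|t\|^2}\mathrm dt$ for $c>0$. This integral is finite and positive, and $I(c)=c^{-D/2}I(1)$ by dilation.

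Multiplying (4.1) by $\lambda$ and exponentiating gives
$$e^{\lambda\chi^2(S)}\,e^{-\lambda\|t-\hat\varepsilon_S\|_n^2}=M(t)\,e^{-\lambda\|t\|_n^2/2}.$$
The comparison of the norms on $\Omega$ then yields, for all $t\in S$,
$$\mathbf 1_\Omega\,e^{\lambda\chi^2(S)}\,e^{-\lambda b\|t-\hat\varepsilon_S\|^2}\le M(t)\,e^{-\lambda a\|t\|^2/2}.$$
For each fixed outcome, integrate this inequality over $t\in S$. By translation invariance, the left-hand side integrates to $\mathbf 1_\Omega\,e^{\lambda\chi^2(S)}I(\lambda b)$, whatever the value of $\hat\varepsilon_S$. Now take expectations. By Tonelli's theorem and Lemma 5.1,
$$I(\lambda b)\;\mathbb E\left[e^{\lambda\chi^2(S)}\mathbf 1_\Omega\right]\le\int_S\mathbb E[M(t)]\,e^{-\lambda a\|t\|^2/2}\,\mathrm dt\le I(\lambda a/2).$$
Since $I(\lambda a/2)/I(\lambda b)=(2b/a)^{D/2}$, the proof is complete. □

**Comment.** For a deterministic design and i.i.d. $\mathcal N(0,s^2)$ errors, one may take $a=b=1$ and $\Omega$ certain. Every step above is then an equality, and one recovers $\mathbb E[e^{Z/4}]=2^{D/2}$ for a chi-square variable $Z$ with $D$ degrees of freedom.
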